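# FuseHedge: Maximising a Maximum with an Inaccurate Fuse

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online framework of MaxHedge, a learner repeatedly selects some of $n$ actions under an energy budget, and earns their maximum reward minus the sum of their costs. The energies are assumed known. We ask how accurately they need to be sensed. Our learner never sees an energy. It sees only a fuse, which holds when the load is at most $1$, trips when the load exceeds $1+\gamma$, and behaves adversarially in between.

We show that the critical tolerance is $\gamma=\Theta(\sqrt{\ln n/n})$. Up to this tolerance, for small energies, a quasi-linear time algorithm obtains nearly a $1-1/e$ fraction of the reward with polynomial regret. Beyond it, the best fraction attainable with polynomial regret is $\Theta(\ln n/(\gamma^2n))$. For the 0-1 Knapsack special case, the number of trials needed to come within a factor $1-\varepsilon$ of the optimum is $\exp(\Theta(\varepsilon^{-1}\ln n+\gamma^2\varepsilon^{-2}n))$.

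## 1 Introduction

Pasteris, Vitale, Chan, Wang and Herbster [1] study an online problem in which every action has a changing reward, a changing cost and a fixed energy. Their algorithm MaxHedge learns the rewards and costs, but it is given the energies. It needs them both to define its fractional domain and to round its fractional solution.

One application in [1] is the deployment of programs on a shared computing system. There the operator may only find out whether a deployment overloaded the system. Even this bit is unreliable near capacity, because capacity drifts and programs interact. Such errors are systematic, so repeating an experiment does not remove them.

We model this feedback as a fuse with tolerance $\gamma$. One might expect that a fuse accurate to one per cent costs about one per cent of the profit. In fact, for large $n$, it costs almost all of the profit for exponentially many trials. We determine the accuracy that is needed, and the loss when it is not available.

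Our algorithm FuseHedge keeps a hypothesis about the energies and *audits* it before using it. The audit treats the lightest actions as a ruler, which turns the one-bit fuse into a numerical measurement. It then measures many random sets. A change of measure shows that if all of these agree with the hypothesis, then the hypothesis overestimates no feasible set by much more than the budget allows. The cost of this change of measure matches our lower bound up to a constant in the exponent.

### 1.1 Related Work

Later work on maximum-type rewards covers matroid constraints [2] and bandit feedback [3], with the constraint known.

The closest work on hidden budgets is by Messana et al. [4]. They give practical methods for knapsack constraints seen through *exact* membership queries. They also prove that deterministic $(1-\varepsilon)$-approximation takes $\Omega(n^{1/\varepsilon})$ queries. Abasi et al. [5] learn halfspaces with weights in $\{0,\dots,t\}$ from $n^{O(t)}$ exact queries. Our energies are real numbers and our answers are inexact. The term $\varepsilon^{-1}\ln n$ in our lower bound is a version of the obstruction in [4, 5].

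Queries that are unreliable near a boundary go back to Blum et al. [6], who consider distributions that avoid the boundary. Sharma [7] treats point location with such errors, using real vectors as queries. We can only query subsets, and we need a guarantee for every feasible subset.

When queries return *numbers* with bounded error, a factor $\sqrt n$ is familiar from database reconstruction [8]. For approximately additive functions, Chierichetti et al. [9] show that polynomially many queries suffice to learn with error amplified by $O(\sqrt n)$, and that amplification $\Omega(\sqrt{n/\ln n})$ is unavoidable. Our main lower bound hides a random set, as is done in [9, 10]. Our upper bound uses one bit per query and has no logarithmic gap.

Several tools are borrowed. The concave surrogate comes from [1], the rounding is randomised pipage rounding [11, 12], and the hypothesis update is a perceptron step. Testing a hypothesis with queries designed from it is an idea from exact learning [13].

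## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

For $v\in\mathbb R^n$ and $X\subseteq[n]$, write $v(X):=\sum_{i\in X}v_i$ and let $\mathbf 1_X$ be the indicator vector of $X$. Euclidean projection onto $C$ is denoted by $\Pi_C$. A maximum over the empty set is $0$. Constants have not been optimised.

### 2.2 Problem Setup

Nature fixes energies $z\in[0,\infty)^n$, rewards $r^t\in[0,1]^n$ and costs $c^t\in[-1,1]^n$ in advance, and hides them. A set $S$ is *feasible* if $z(S)\le1$. The learner knows a tolerance $\gamma\ge0$. On trial $t$:

1. The learner selects any $X^t\subseteq[n]$.
2. The fuse *holds* if $z(X^t)\le1$ and *trips* if $z(X^t)>1+\gamma$. Otherwise an adversary, who may use the whole history, chooses the outcome.
3. The profit is $\mu^t(X^t):=\max_{i\in X^t}r^t_i-c^t(X^t)$ if the fuse holds, and $0$ if it trips.
4. The learner sees the outcome, $r^t$ and $c^t$.

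For the upper bound, the learner knows a number $\varepsilon\le1/2000$, with $1/\varepsilon$ an integer, such that $\gamma\le\varepsilon$ and every $z_i\le\varepsilon$. We assume $n\ge1/\varepsilon$, since otherwise every set is feasible. Define
$$P(S):=\sum_{t=1}^T\Big((1-1/e)\max_{i\in S}r^t_i-c^t(S)\Big).$$
We will prove that, for every feasible $S$, the expected cumulative profit of FuseHedge is at least
$$\delta P(S)-3n\sqrt T-n^{O(1/\varepsilon)}\exp(3\gamma^2n/\varepsilon^2),\qquad\delta:=1-1033\varepsilon.\tag{1}$$
The term $\delta P(S)$ is at least the cumulative $((1-1/e)\delta,\delta)$-discounted profit of [1]. In Sections 3 to 5 we assume $\gamma\ge1/n$. Raising $\gamma$ to $1/n$ changes only the constant hidden in (1).

Section 3 describes the algorithm, Section 4 bounds the number of trips, and Section 5 proves (1). Section 6 gives matching lower bounds in two special cases. Appendix B shows that a loss proportional to the largest energy is unavoidable.

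## 3 Algorithms

FuseHedge keeps three vectors, all initially zero:

- a hypothesis $w\in[0,\varepsilon]^n$;
- the last hypothesis $\bar w$ to have passed an audit;
- a point $\omega^t$ of $C(\bar w):=\{x\in[0,1]^n:\langle\bar w,x\rangle\le1-2\varepsilon\}$.

We call $w(X)$ the *weight* of $X$. A trial with selection $X$ *refutes* $w$ if the fuse holds although $w(X)\ge1+2\gamma$, or trips although $w(X)\le1-\gamma$. Hence a selection that does not refute $w$ satisfies
$$w(X)\ge1+2\gamma\ \Rightarrow\ z(X)>1,\qquad w(X)\le1-\gamma\ \Rightarrow\ z(X)\le1+\gamma.\tag{2}$$

Order the actions so that $r^t_{\sigma(1)}\ge\dots\ge r^t_{\sigma(n)}$, and put $r^t_{\sigma(n+1)}:=0$. Our surrogate for the profit is the concave function
$$h^t(x):=\sum_{j=1}^n\big(r^t_{\sigma(j)}-r^t_{\sigma(j+1)}\big)\Big(1-\exp\Big(-\sum_{k\le j}x_{\sigma(k)}\Big)\Big)-\langle c^t,x\rangle.$$

**Algorithm 1 (Trial $t$).**

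1. Draw $Y^t$ by applying Lemma 3.1 to $\omega^t$ and $\bar w$. If an audit is running, let $X^t$ be its next set. Otherwise let $X^t:=Y^t$.
2. If the outcome refutes $w$, add $(\gamma/n)\mathbf 1_{X^t}$ to $w$ after a trip, or subtract it after a hold. Then clip $w$ to $[0,\varepsilon]^n$, abandon any running audit, and start an audit of the new $w$.
3. If an audit has no sets left to select, it ends, $w$ *passes*, and $\bar w\leftarrow w$.
4. Set $\omega^{t+1}:=\Pi_{C(\bar w)}\big(\omega^t+\nabla h^t(\omega^t)/(2\sqrt t)\big)$.

The algorithm uses two standard sampling procedures. Both lemmas are proved in Appendix A.

**Lemma 3.1.** Given $x\in[0,1]^n$ and $w\in[0,\varepsilon]^n$, one can draw in linear time a set $Y$ such that:

- $w(Y)\le\langle w,x\rangle+\varepsilon$ always;
- $\mathbb P(i\in Y)=x_i$ for every $i$;
- $\mathbb P(Y\cap Z=\emptyset)\le\exp(-x(Z))$ for every $Z\subseteq[n]$.

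**Lemma 3.2.** Given $V\subseteq[n]$ with $w(V)>0$ and $\ell\in[0,w(V)]$, there is a random set $\operatorname{Arc}(V,\ell)\subseteq V$ such that:

- it takes at most $2n$ values;
- it contains each $i\in V$ with probability $\ell/w(V)$;
- its weight is always within $\max_{i\in V}w_i$ of $\ell$.

**Algorithm 2 (Auditing $w$).** If $w([n])\le1+15\varepsilon$, the audit is empty. Otherwise, sort the actions by increasing weight. Let the *ruler* $D$ be the shortest prefix with $w(D)\ge10\varepsilon$, and put
$$M:=[n]\setminus D,\quad W:=w(M),\quad g:=\max_{i\in D}w_i,\quad\tau:=g+2\gamma,$$
$$b:=1-5\varepsilon,\quad\rho:=\min\{b,W-b\},\quad H:=3\gamma^2n/\varepsilon^2.$$
For $A\subseteq M$ with $w(A)\le\rho$, define the random set
$$B_A:=\begin{cases}A\cup\operatorname{Arc}(M\setminus A,\ b-w(A))&\text{if }W\ge2b,\\ \operatorname{Arc}(M\setminus A,\ b)&\text{if }W<2b.\end{cases}$$
To *probe* $A$, take every value $B$ of $B_A$ and both signs, and select every value of
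$$B\cup\operatorname{Arc}(D,\ 1-w(B)\pm\tau).$$
To *measure* an arbitrary $A\subseteq M$, cut it greedily into pieces of weight at most $\rho$ and probe each piece. The empty set counts as one piece. The audit has three steps:

1. Select every value of $\operatorname{Arc}(M,1+3\varepsilon)$.
2. Measure every $A\subseteq M$ with $|A|\le1/\varepsilon$.
3. Measure $K:=\lceil n^5e^H\rceil$ fresh random sets. Each contains every $i\in M$ independently with probability $p_i:=\min\{1/2,\ \rho/(nw_i)\}$.

These steps are well defined. We have $w(D)\le11\varepsilon$, so $W>1+4\varepsilon$ and $9\varepsilon\le\rho\le1$. Every $i\in M$ has $w_i\ge g>0$. Finally, $|w(B)-b|\le\varepsilon$ and $\tau\le3\varepsilon$, so the arcs of $D$ have lengths in $[\varepsilon,9\varepsilon]$.

A trial takes $O(n\log n)$ arithmetic operations. The gradient and the projection are computed as in [1], and the audit sets are generated one at a time.

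## 4 The Feasibility of $X^t$

Some trips are needed to learn anything about $z$. We show that their number does not grow with $T$.

**Lemma 4.1.** FuseHedge uses at most $n^4$ hypotheses.

*Proof.* If $X$ refutes $w$, then $|w(X)-z(X)|\ge\gamma$, and the update has the sign of $z(X)-w(X)$. So $\|w-z\|^2$ falls by at least $2\gamma^2/n-\gamma^2|X|/n^2\ge\gamma^2/n$. Clipping does not increase it. It starts at no more than $n\varepsilon^2$, so there are at most $n^2\varepsilon^2/\gamma^2\le\varepsilon^2n^4$ refutations. ∎

**Theorem 4.2.** On all but $N=n^{O(1/\varepsilon)}e^H$ trials, $X^t=Y^t$ and the fuse holds.

*Proof.* A probe selects at most $8n^2$ sets, so an audit lasts at most $2n+8n^3((n+1)^{1/\varepsilon}+K)$ trials. Outside audits we have $w=\bar w$, and Lemma 3.1 gives $w(Y^t)\le1-\varepsilon\le1-\gamma$. Every trip outside an audit is therefore a refutation. Now apply Lemma 4.1. ∎

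## 5 Bounding the Cumulative Profit

The main task is to show that a hypothesis which passes its audit gives every feasible set weight at most $1+O(\varepsilon)$. We first fix a hypothesis with a non-empty audit.

### 5.1 From One Bit to a Measurement

**Definition 5.1.** Let $\nu:=z(M)/W$ and $s:=\max\{g,\gamma\}$. For $i\in M$ put $d_i:=z_i-\nu w_i$, so that $d(M)=0$. A set $A\subseteq M$ is *balanced* if
$$|d(A)|\le56s\,(1+2w(A)/\rho).$$

Whether a set is balanced depends only on $z$ and $w$. The adversary's choices during the audit do not affect it.

**Lemma 5.2.** If $w$ passes, then $\nu\ge1/(1+3\varepsilon)$ and every measured set is balanced.

*Proof.* Every set in step 1 has weight at least $1+2\varepsilon\ge1+2\gamma$, so by (2) its energy exceeds $1$. Taking expectations gives $\nu(1+3\varepsilon)\ge1$.

Let $\kappa:=z(D)/w(D)$ and consider a probed set $A$. The selections with sign $+$ have weight at least $1+\tau-g=1+2\gamma$. Those with sign $-$ have weight at most $1-2\gamma$. Since $\mathbb E\,w(B_A)=b$, their expected energies are $\mathbb E\,z(B_A)+\kappa(5\varepsilon\pm\tau)$. Averaging (2) therefore gives
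$$1-\kappa(5\varepsilon+\tau)\ \le\ \mathbb E\,z(B_A)\ \le\ 1+\gamma-\kappa(5\varepsilon-\tau).\tag{3}$$

The empty set is probed, and $\mathbb E\,z(B_\emptyset)=\nu b$. As $\tau\le3\varepsilon$, the upper bound in (3) yields
$$2\varepsilon\kappa\le1+\varepsilon-(1-3\varepsilon)(1-5\varepsilon)\le9\varepsilon.$$
The interval in (3) does not depend on $A$, and its length is $2\kappa\tau+\gamma\le9g+19\gamma\le28s$.

Since $d(M\setminus A)=-d(A)$, we have $\mathbb E\,z(B_A)=\nu b+\phi\,d(A)$, where
$$\phi=\frac{W-b}{W-w(A)}\ \text{ if }W\ge2b,\qquad\phi=-\frac{b}{W-w(A)}\ \text{ if }W<2b.$$
In both cases $|\phi|\ge1/2$. Comparing (3) for $A$ and for $\emptyset$ gives $|d(A)|\le56s$.

Now let $A$ be any measured set. Every piece except the last weighs at least $\rho-\varepsilon\ge\rho/2$. So there are at most $1+2w(A)/\rho$ pieces, and summing over them shows that $A$ is balanced. ∎

### 5.2 From Measured Sets to All Sets

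Let $\mathbb P$ be the law of one random set in step 3. Call the audit *misleading* if $w$ passes although
$$\mathbb P(A\text{ is not balanced})>n^{-4}e^{-H}.$$
By Lemma 5.2, passing requires all $K$ samples to be balanced. Given the history at its start, an audit is thus misleading with probability at most $(1-n^{-4}e^{-H})^K\le e^{-n}$.

**Lemma 5.3.** Suppose that $w$ passes and the audit is not misleading. Then $|d(V)|\le1012\varepsilon$ for every $V\subseteq M$ with $w(V)\le3\rho$.

*Proof.* Suppose first that $g\ge\gamma$. Every action in $M$ weighs at least $g$, so $|V|\le3/g$. Split $V$ into at most $3\varepsilon/g+1$ sets of size at most $1/\varepsilon$. All of them were measured in step 2, so
$$|d(V)|\le56g\,(3\varepsilon/g+1+6)\le560\varepsilon.$$

Suppose now that $g<\gamma$. Put $\lambda:=\gamma/(2\varepsilon)\le1/2$, and let $\mathbb P'$ be the product law with marginals $p+\lambda\mathbf 1_V$. Then
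$$\mathbb E'd(A)-\mathbb E\,d(A)=\lambda\,d(V).\tag{4}$$
We have $1-p_i\ge1/2$ and $\sum_{i\in V}1/p_i\le\sum_{i\in V}(2+nw_i/\rho)\le5n$. Hence
$$\mathbb E\Big[\Big(\frac{\mathbb P'(A)}{\mathbb P(A)}\Big)^2\Big]=\prod_{i\in V}\Big(1+\frac{\lambda^2}{p_i(1-p_i)}\Big)\le e^{10\lambda^2n}\le e^H.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P'(A\text{ is not balanced})\le\big(e^H\cdot n^{-4}e^{-H}\big)^{1/2}=n^{-2}.$$

Both $z(A)$ and $\nu w(A)$ lie in $[0,z(M)]$, so $|d(A)|\le n\varepsilon$ always. Unbalanced sets therefore contribute at most $\varepsilon/n\le\gamma$ to the expectation of $|d(A)|$ under either law. For balanced sets we use $\mathbb E\,w(A)\le\rho$ and $\mathbb E'w(A)\le5\rho/2$. This gives
$$\mathbb E|d(A)|\le169\gamma,\qquad\mathbb E'|d(A)|\le337\gamma.$$
By (4), $|d(V)|\le506\gamma/\lambda=1012\varepsilon$. ∎

**Theorem 5.4.** With probability at least $1-\varepsilon$, every hypothesis $w$ that passes satisfies $w(S)\le1+1030\varepsilon$ for all feasible $S$.

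*Proof.* By Lemma 4.1, the probability that some audit is misleading is at most $n^4e^{-n}\le\varepsilon$. Suppose that none is.

The claim is immediate if the audit was empty or if $w(S\cap M)\le1$. Otherwise, start from $S':=S\cap M$ and remove actions one at a time until $w(S')\le2$. Then $w(S')>1$, and either $S'=S\cap M$ or $w(S')>2-\varepsilon$.

If $W\ge2b$, put $V:=S'$, so that $w(V)\le2\le3\rho$. If $W<2b$, put $V:=M\setminus S'$, so that $w(V)\le W-b=\rho$. In both cases $|d(S')|=|d(V)|$. Lemmas 5.2 and 5.3 give
$$w(S')=\frac{z(S')-d(S')}{\nu}\le(1+1012\varepsilon)(1+3\varepsilon)\le1+1017\varepsilon.$$
This is less than $2-\varepsilon$, so $S'=S\cap M$. Adding $w(D)\le11\varepsilon$ completes the proof. ∎

### 5.3 Online Gradient Ascent

**Lemma 5.5.** We have $\mathbb E\,\mu^t(Y^t)\ge\mathbb E\,h^t(\omega^t)$. Moreover, on every run, any $u$ that lies in all the domains $C(\bar w)$ of that run satisfies
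$$\sum_{t=1}^T\big(h^t(u)-h^t(\omega^t)\big)\le3n\sqrt T.$$

*Proof.* See Appendix A. ∎

We can now prove the main result.

**Theorem 5.6.** For every feasible $S$, the expected cumulative profit of FuseHedge is at least (1).

*Proof.* Let $\delta':=1-1032\varepsilon$. On the event of Theorem 5.4, the point $\delta'\mathbf 1_S$ lies in every domain, because $\delta'(1+1030\varepsilon)\le1-2\varepsilon$. Also,
$$h^t(\delta'\mathbf 1_S)\ge(1-e^{-\delta'})\max_{i\in S}r^t_i-\delta'c^t(S).$$
Since $1-e^{-\delta'}\ge\delta'(1-1/e)$, these values sum to at least $\delta'P(S)$. On every run, the origin also lies in every domain, and $h^t(0)=0$.

If $P(S)\ge0$, apply Lemma 5.5 with $u=\delta'\mathbf 1_S$ on that event and with $u=0$ off it. If $P(S)<0$, always take $u=0$. As $(1-\varepsilon)\delta'\ge\delta>0$, both cases give
$$\mathbb E\sum_t\mu^t(Y^t)\ge\delta P(S)-3n\sqrt T.$$
By Theorem 4.2, the actual profit differs from $\mu^t(Y^t)$ on at most $N$ trials, and by at most $2(n+1)$ on each. ∎

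For fixed $\varepsilon$, the last term of (1) is polynomial in $n$ when $\gamma=O(\sqrt{\ln n/n})$. With a less accurate fuse, we can keep it polynomial by using fewer actions.

**Corollary 5.7.** There is a learner whose expected cumulative profit is at least
$$\delta\,\frac{n'}{n}\,P(S)-3n\sqrt T-n^{O(1/\varepsilon^2)},\qquad n':=\min\{n,\lceil\gamma^{-2}\ln n\rceil\},$$
for every feasible $S$.

*Proof.* Run FuseHedge on a uniformly random set $U$ of $n'$ actions. The set $S\cap U$ is feasible and $\mathbb E\,P(S\cap U)\ge(n'/n)P(S)$. Apply Theorem 5.6, using $\gamma^2n'\le\ln n+1$. ∎

## 6 Special Cases

We prove lower bounds for two of the special cases in [1]. They hold for randomised learners with unlimited computation.

- In our **0-1 Knapsack** instances, all rewards are $0$ and all costs are $-1$. Put $u:=1$.
- In our **Knapsack Median** instances, all costs are $0$. On each trial one independently and uniformly chosen action has reward $1$, and the others have reward $0$. Put $u:=1/n$.

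In both cases, a selection $X$ on which the fuse holds has expected profit $u|X|$. Throughout, $n$ is even.

A *rule* is a fixed map from sets to outcomes. The *size rule with threshold $m$* trips exactly when $|X|>m$.

**Lemma 6.1.** Let $z$ be random and independent of the rewards and costs. Suppose that, for each fixed $X$, the outcome given by a rule is forbidden under $z$ with probability at most $q$. Let the fuse follow the rule whenever this is allowed. Then it follows the rule on all $T$ trials with probability at least $1-qT$.

For the size rule with threshold $m$, if $qT\le1/n$, the learner's expected cumulative profit is at most $uT(m+1)$.

*Proof.* Run the learner against the rule itself. Its $T$ selections are independent of $z$, so with probability at least $1-qT$ all their outcomes are allowed. In that event the true run is identical. On each trial, the expected profit is thus at most $u(m+qTn)$. ∎

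**Lemma 6.2.** Let $\gamma,\theta\in(0,1]$, and let $m\ge(1-\theta)n/2$ be a positive integer. Choose $S$ uniformly among sets of size $n/2$. Give its actions energy $(1-\theta)/m$, and give the other actions energy $(1+\theta)/m$.

Then $S$ is feasible, and Lemma 6.1 applies to the size rule with threshold $m':=(1+\gamma/2)m$, with
$$q=\exp\big(-\gamma^2m/(24\theta^2)\big).$$

*Proof.* Put $\Delta(X):=|X\cap S|-|X\setminus S|$, so that $z(X)=(|X|-\theta\Delta(X))/m$. In particular $z(S)\le1$.

If $|X|\le m'$, holding is forbidden only if $-\theta\Delta(X)>\gamma m/2$. If $|X|>m'$, fix a subset $X'$ of size $\lfloor m'\rfloor+1$. Tripping is forbidden only if $z(X')\le1$, which implies $\theta\Delta(X')>\gamma m/2$.

In each case, a sum of at most $3m$ signs, sampled without replacement, deviates from its mean $0$ by $\gamma m/(2\theta)$ in a given direction. Hoeffding's inequality [14] bounds the probability of a deviation $a$ for $k$ such signs by $\exp(-a^2/(2k))$. This gives $q$. ∎

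### 6.1 Knapsack Median Problem

**Theorem 6.3.** For every $\gamma\in(0,1]$ and every $T$, there is a random Knapsack Median instance, with energies at most $\gamma^2$, in which a feasible set has expected cumulative profit $T/2$. In expectation, every learner obtains at most a fraction
$$\frac{104\ln(nT)}{\gamma^2n}$$
of this profit.

*Proof.* Apply Lemma 6.2 with $\theta=1$ and $m=\lceil24\gamma^{-2}\ln(nT)\rceil$. Then $qT\le1/n$, and the energies are at most $2/m\le\gamma^2$. By Lemma 6.1, the fraction is at most $(m'+1)/(n/2)\le4m/n$. Finally, $m\le26\gamma^{-2}\ln(nT)$. ∎

Suppose that a learner guarantees a fraction $\alpha$ of the reward with regret $n^aT^{1-c}$, for constants $a,c>0$. Taking $T=\lceil n^{(a+1)/c}\rceil$ shows that $\alpha=O(\ln n/(\gamma^2n))$. Together with Corollary 5.7, this determines the best fraction attainable with polynomial regret. For fixed $\varepsilon$ and $0<\gamma\le\varepsilon$, it is
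$$\Theta\Big(\min\Big\{1,\ \frac{\ln n}{\gamma^2n}\Big\}\Big).$$

### 6.2 0-1 Knapsack Problem

Here the factor $1-1/e$ plays no role in (1), and the dependence on $\varepsilon$ is tight as well.

**Theorem 6.4.** Let $0<\varepsilon\le1/12$ and $0\le\gamma\le\varepsilon$, and let $n$ be sufficiently large in terms of $\varepsilon$. Suppose that
$$\ln T\le\frac1{4000}\Big(\frac{\ln n}{\varepsilon}+\frac{\gamma^2n}{\varepsilon^2}\Big).$$
Then there is a random 0-1 Knapsack instance, with energies at most $2n^{-1/4}$, on which every learner obtains in expectation at most $1-\varepsilon$ times the profit of a non-empty feasible set.

*Proof.* Put $a_1:=\ln n/(12\varepsilon)\ge\ln n$ and $a_2:=\gamma^2n/(1152\varepsilon^2)$. Then
$$\ln T\le(a_1+a_2)/3\le\max\{a_1,\ a_2-a_1\}.$$

Suppose that $\ln T\le a_2-a_1$. Apply Lemma 6.2 with $\theta=4\varepsilon$ and $m=\lceil(1-\theta)n/2\rceil\ge n/3$. Then $q\le e^{-a_2}$, so $qT\le1/n$. For large $n$ we have $m'+1\le(1-\varepsilon)n/2$, and Lemma 6.1 gives the claim.

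Suppose instead that $\ln T\le a_1$. Choose $S$ uniformly among sets of size $k:=\lceil n^{1/4}\rceil$, and put $m:=\lceil(1-2\varepsilon)k\rceil$. Give the actions of $S$ energy $(1-2\varepsilon)/m$ and the others energy $1/m$. Then $S$ is feasible.

Use the size rule with threshold $m$. Holding is allowed for every set of size at most $m$. For a larger set, fix a subset of size $m+1$. Tripping is forbidden only if this subset contains at least $j:=\lceil1/(2\varepsilon)\rceil$ actions of $S$. For large $n$, this has probability at most
$$\big((m+1)k/n\big)^j\le n^{-j/3}\le e^{-2a_1}.$$
So again $qT\le1/n$. Since $m+1\le(1-\varepsilon)k$ for large $n$, Lemma 6.1 gives the claim. ∎

Conversely, apply Theorem 5.6 with its parameter set to a small constant multiple of $\varepsilon$. If $\gamma$ and the energies are at most that multiple, FuseHedge reaches a fraction $1-\varepsilon$ of the optimal average profit, up to an additive $1/n$, after
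$$\exp\big(O(\varepsilon^{-1}\ln n+\gamma^2\varepsilon^{-2}n)\big)$$
trials. This holds for arbitrary changing item values in $[0,1]$. By Theorem 6.4, both terms in the exponent are optimal up to absolute constants.

## 7 Conclusions and Further Research

A learner that maximises a maximum does not need to know the energies. When they are small, one bit per trial is enough, provided that the bit is reliable outside a window of width $O(\sqrt{\ln n/n})$. With a wider window, the attainable fraction of the reward falls quadratically in its width.

Two questions remain open. The first is whether the same threshold holds when several hidden budgets share a single fuse. The second is the exact attainable fraction when some energies are large.

## A Missing Proofs

**Proof of Lemma 3.1.** While there are two fractional coordinates $i,j$ of positive weight, consider the line through $x$ in direction $w_j\mathbf 1_{\{i\}}-w_i\mathbf 1_{\{j\}}$. Move to one of the two points where it leaves the cube, choosing the probabilities so that the expected move is zero.

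Each move preserves $\langle w,x\rangle$ and makes a coordinate integral. Along the line, $\prod_{k\in Z}(1-x_k)$ is a polynomial of degree at most two with a non-positive quadratic coefficient. Its expectation therefore does not increase.

Finally, round the remaining fractional coordinates independently. At most one of them has positive weight, so the total weight rises by at most $\varepsilon$. All marginals are preserved, and
$$\mathbb P(Y\cap Z=\emptyset)\le\prod_{k\in Z}(1-x_k)\le\exp(-x(Z)).\qquad∎$$

**Proof of Lemma 3.2.** Arrange intervals of lengths $w_i$, for $i\in V$, consecutively around a circle of circumference $w(V)$. Mark the start of each. Choose $\theta$ uniformly on the circle, and take the actions whose marks lie in $[\theta,\theta+\ell)$.

Each action is taken with probability $\ell/w(V)$. Its membership changes at no more than two values of $\theta$, so there are at most $2n$ outcomes. The chosen intervals tile the stretch from the first mark at or after $\theta$ to the first mark at or after $\theta+\ell$. Each endpoint is thus moved forward by at most $\max_{i\in V}w_i$, which gives the weight bound. ∎

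**Proof of Lemma 5.5.** As in [1], the maximum reward of $Y$ equals the sum of the gaps $r^t_{\sigma(j)}-r^t_{\sigma(j+1)}$ over those $j$ for which $Y$ meets $\{\sigma(1),\dots,\sigma(j)\}$. Condition on the history and apply Lemma 3.1 to each gap and each cost. This proves the first claim.

The second claim follows the argument of [15]. Put $\eta_t:=1/(2\sqrt t)$. Each coordinate of $\nabla h^t$ lies in $[-1,2]$, so $\|\nabla h^t\|^2\le4n$. Projection onto a convex set containing $u$ does not increase the distance to $u$. Together with concavity, this gives
$$h^t(u)-h^t(\omega^t)\le\frac{\|\omega^t-u\|^2-\|\omega^{t+1}-u\|^2}{2\eta_t}+2n\eta_t.$$
All squared distances are at most $n$, and $\eta_t$ is decreasing. The sum over $t$ is therefore at most $n/(2\eta_T)+2n\sum_t\eta_t\le3n\sqrt T$. ∎

## B When the Energies Are Large

**Proposition B.1.** Fix a positive integer $k$, and let $\gamma\in(0,1]$ be arbitrarily small. If energies may be as large as $1/k$, then no learner can guarantee more than a fraction $k/(k+1)+o(1)$ of the optimal 0-1 Knapsack profit within polynomially many trials.

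*Proof.* Take $k$ large actions, each of energy $1/k$ and value $1$, where an action's value is minus its cost. Give each other action value $1/(n-k)$. A uniformly random $\lceil\sqrt n\rceil$ of these other actions have energy $\gamma/n$, and the rest have energy $0$. The optimum is at least $k+1-o(1)$ per trial.

Consider the rule that trips exactly when $X$ contains all the large actions and more than $n^{3/4}$ others. Holding is always allowed, since $z([n])\le1+\gamma$. A trip prescribed by the rule is forbidden only if all the other actions in $X$ have energy $0$. This has probability at most $\exp(-n^{1/4})$.

By Lemma 6.1, the fuse follows the rule throughout with probability $1-o(1)$. Every set on which the rule holds has value at most $k+o(1)$, and no set has value above $k+1$. ∎
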